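\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{lin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cc}{\mathfrak{c}}

\title{Well-ordered or universal: the length of bilateral facial reduction
for closed convex sets in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilateral facial reduction separates two intersecting convex sets by adding
functionals, one at a time, to a lexicographic map. Scott showed that in a
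finite-dimensional space $X$ it reaches the joint supporting subspace within
$\dim X$ steps. We determine how far this extends to intersecting closed convex
sets in a Banach space when, as in the algebraic theory, the functionals need not
be continuous. Either the reduction, continued transfinitely, never stalls, or
every lexicographic map exposing the generated faces has an index set that
contains the real line and every linear order of size $\aleph_1$. The second case
occurs already at an extreme point of a compact set.

When the reduction does not stall and $X$ is separable, we show that $\dim X$
well-chosen steps, counted as an ordinal, still suffice. Every non-reflexive
separable space contains a pair that needs all of these continuum many steps. If
moreover the generated faces are $F_\sigma$, as they are for closed faces and in
reflexive spaces, then the least number of steps that exposes them is a countable
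ordinal. It equals the greatest length of a chain of infinitesimals in the finest
separating preorder.
\end{abstract}

\section{Introduction}

Scott~\cite{Scott} recently developed a theory of faces and separation in general
vector spaces, in which functionals are replaced by \emph{oriented maps} into
ordered vector spaces. Two intersecting convex sets $C,D$ always admit a
separating oriented map whose kernel is their joint supporting subspace (JSS).
This kernel meets $C$ and $D$ in the \emph{generated faces}, the smallest faces
that contain $C\cap D$. One part of the theory is confined to finite dimensions.
There the map can be assembled from at most $\dim X$ real functionals, each chosen
to separate the faces left by the previous ones \cite[Theorem~6.8]{Scott}. This
procedure is bilateral facial reduction.

What remains of the procedure, and of the bound $\dim X$, in infinite dimensions?
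Lexicographic maps still expose every face if their rows may be indexed by an
arbitrary linear order~\cite{Gorokhovik}. For general convex sets nothing more can
be said, because each linear order is required by some convex cone
(Remark~\ref{rem:closed}). Only well-ordered rows, however, can be produced one
after another by a reduction. We study intersecting \emph{closed} convex sets in a
Banach space $X$, and find that very few orders are then ever required.

The topology enters only as a hypothesis on the sets. As
in~\cite{Scott,Gorokhovik}, functionals are not assumed continuous. Our lower
bounds therefore hold for all functionals, while our upper bounds may use
discontinuous ones. Call a linear order \emph{universal} if it contains a copy of
$\R$ and of every linear order of cardinality at most $\aleph_1$, and let $\cc$ be
the cardinality of $\R$. We prove three results.
\begin{itemize}
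\item \emph{A gap between order types.} Either transfinite facial reduction never
stalls, and we call the pair \emph{reducible}, or every lexicographic map exposing
the generated faces has a universal index set (Theorems~\ref{thm:types}
and~\ref{thm:reducible}). Rows indexed by $\mathbb Z$, $\mathbb Q$ or $\R$ thus
expose nothing that the reduction cannot reach. Every infinite-dimensional $X$
contains a compact convex set and an extreme point that form an irreducible pair
(Proposition~\ref{prop:compact}).
\item \emph{The bound $\dim X$ survives and is sharp.} If $X$ is separable and
infinite-dimensional, so that $\dim X=\cc$, then the JSS of a reducible pair can be
reached by a reduction of ordinal length at most $\cc$ (Theorem~\ref{thm:dim}).
Fewer than $\cc$ rows suffice for all reducible pairs exactly when $X$ is
reflexive, and then countably many suffice (Theorem~\ref{thm:reflexive}).
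\item \emph{An exact formula.} Let $X$ be separable, the pair reducible, and the
generated faces $F_\sigma$. The least length of a reduction exposing them is
countable, and it equals the greatest length of a chain $x_0\gg x_1\gg\cdots$ of
successive infinitesimals in $\cone(C-D)$ (Theorem~\ref{thm:minimax}). In
particular, a non-empty closed face of $C$ that is an intersection of
algebraically exposed faces is algebraically exposed
(Corollary~\ref{cor:exposed}).
\end{itemize}

The main difficulty lies in the upper bounds. The faces cut out by discontinuous
functionals need not be closed or even Borel, so the usual exhaustion argument
does not apply to them. We apply separability instead to convex sets of
\emph{witnesses}, which record that a point has survived every reduction of a given
length (Lemma~\ref{lem:fusion}).

\subsection{Prior works}

Facial reduction originates with Borwein and Wolkowicz~\cite{BW}. Its bilateral
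form is due to Scott and, independently, to Lin, Liu and Louren\c{c}o; we follow
the account in~\cite{Scott}. Mart\'inez-Legaz~\cite{ML} characterized faces
lexicographically in finite dimensions. D\'iaz Mill\'an and Roshchina~\cite{DMR}
asked for an extension to infinite dimensions, and Gorokhovik~\cite{Gorokhovik}
gave one with linearly ordered families of functionals, in the tradition of Hausner
and Wendel~\cite{HW} and Klee~\cite{Klee}. His theorem is the closest antecedent of
ours. It provides a family but does not control its size or order type, which are
the subject of this work.

For continuous functionals on a separable space, countability is immediate, since a
strictly decreasing well-ordered family of closed sets is countable. This is the
kind of exhaustion used by Halmos and Savage~\cite{HS}.
Theorem~\ref{thm:reflexive} shows that the conclusion can fail without continuity.

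Several of our tools are classical. The link between positive functionals and
infinitesimal elements goes back to Bonsall~\cite{Bonsall}, and the automatic
boundedness in Lemma~\ref{lem:series} is a standard use of convex
series~\cite{Jameson}. Lemma~\ref{lem:HB} is the separation step familiar from
Kelley's criterion for strictly positive measures~\cite{Kelley}.
Lemma~\ref{lem:fusion} is close in spirit to the basis theorem of Kechris and
Louveau for sets of extended uniqueness~\cite{KL}, which also turns a pointwise
condition on a convex set into countably many uniform ones. The examples in
Proposition~\ref{prop:compact} are of familiar kinds and are included for
sharpness. The second adapts the utility functions without supporting prices of
mathematical economics~\cite{MasColell}. The counting of almost disjoint sets in
Theorem~\ref{thm:reflexive} is as in Whitley~\cite{Whitley}.

\section{Notation}

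We work with the axiom of choice and identify a cardinal with its initial ordinal.
We write $\omega^*$ for the order $\{\dots<-2<-1<0\}$. Throughout, $X$ is a real
Banach space, and a \emph{functional} is any linear map $X\to\R$. A \emph{pair}
consists of closed convex sets $C,D\subseteq X$ with $C\cap D\neq\varnothing$.
After a translation we assume $0\in C\cap D$. We put
\[
K:=\cone(C-D),\qquad T:=\lin K=K\cap -K,\qquad x\le y\iff y-x\in K .
\]
Thus $\le$ is the finest separating preorder. By \cite[Theorem~4.4, Remark~5.13 and
Theorem~5.18]{Scott}, the oriented affine maps $f$ with $f(D)\le0\le f(C)$ are the
oriented linear maps positive on $K$, the JSS is $T$, and the generated faces are
$C\cap T$ and $D\cap T$.

A \emph{face} of $K$ is a convex subcone $F$ such that $0\le x\le y\in F$ implies
$x\in F$. The smallest face is $T$, and $K\setminus T$ is convex. For $c\in C$ and
$d\in D$, we have $c-d\in F$ if and only if $c,-d\in F$.

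With $B_X$ the closed unit ball, we let
\[
H:=(C\cap B_X)\times(D\cap B_X),\qquad \delta(c,d):=c-d,\qquad B:=\delta(H).
\]
Then $K=\bigcup_{m\ge1}mB$. Since $H$ is closed, bounded and convex,
\begin{equation}\label{eq:series}
\sum_n a_nx_n\in\Bigl(\sum_n a_n\Bigr)B\subseteq K
\qquad\text{whenever } x_n\in B,\ a_n\ge0,\ \sum_n a_n<\infty .
\end{equation}
In particular, such a sum dominates each of its terms.

\subsection{Lexicographic maps and scales}

For a linear order $I$, we orient $\R^I$ by the pointed convex cone consisting of
$0$ and the vectors that have a first non-zero coordinate, which is positive.

\begin{definition}[Lexicographic maps]
A \emph{lexicographic map of type $I$} is a linear map $f=(f_i)_{i\in I}:X\to\R^I$.
The functionals $f_i$ are its \emph{rows}. The map is \emph{separating} if
$f(K)\ge0$, and \emph{exposing} if in addition $K\cap\ker f=T$.
\end{definition}

A separating map vanishes on $T$, and it is exposing exactly when its kernel meets
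$C$ and $D$ in the generated faces. If $D$ is a face of $C$, the exposing maps are
those with $f(C)\ge0$ and $C\cap\ker f=D$. Exposing maps always exist, by
\cite[Theorem~6]{Gorokhovik} applied to the face $T$ of $K$.

For $f$ separating and $x\in K\setminus\ker f$, let $\nu(x)$ be the index of the
first row that does not vanish at $x$. If $x\le y$, then $y\notin\ker f$ and
$\nu(y)\le\nu(x)$. The indices of the form $\nu(x)$ are called \emph{active}.
Deleting inactive rows or inserting zero rows keeps $f$ separating and does not
change $K\cap\ker f$.

\begin{definition}[Runs and length]
A \emph{run of length $\alpha$} is a separating lexicographic map whose type is the
ordinal $\alpha$. A pair is \emph{reducible} if it has an exposing run. Its
\emph{length} $\lambda(C,D)$ is then the least length of an exposing run.
\end{definition}

Given functionals $(f_\xi)_{\xi<\alpha}$, put
\[
F_\xi:=\{x\in K\mid f_\eta(x)=0\text{ for all }\eta<\xi\},\qquad \xi\le\alpha .
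\]
They form a run exactly when $f_\xi\ge0$ on $F_\xi$ for every $\xi<\alpha$. The sets
$F_\xi$ are then faces, and we call $F_\alpha$ the \emph{last face}. A run is
therefore bilateral facial reduction, continued through limit ordinals by
intersection, with idle steps allowed. The concatenation of a well-ordered family
of runs is a run, whose last face is the intersection of their last faces.

Lower bounds will be certified by the following objects.

\begin{definition}[Scales]
For $x,y\in K$ we write $x\ll y$ if $nx\le y$ for all $n\in\N$. For a linear order
$\Lambda$, a \emph{scale of type $\Lambda$} is a family $(x_\xi)_{\xi\in\Lambda}$ in
$K\setminus T$ such that $x_\eta\ll x_\xi$ whenever $\xi<\eta$.
\end{definition}

The relation $\ll$ is transitive and is unaffected by positive scaling of either
side.

\begin{lemma}[Scales bound types from below]\label{lem:weak}
The type of any scale embeds in the type of any exposing lexicographic map.
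\end{lemma}

\begin{proof}
Let $f$ be exposing, let $x\ll y$ with $x\notin T$, and let $i:=\nu(x)$. If all rows
before $i$ vanished at $y$, then for large $n$ the first non-zero coordinate of
$f(y-nx)$ would be negative, although $y-nx\in K$. Hence $\nu(y)<\nu(x)$, and
$\xi\mapsto\nu(x_\xi)$ is the required embedding.
\end{proof}

\section{Positivity and convex series}

The faces of a run keep one trace of the closedness of $C$ and $D$.

\begin{definition}[$\sigma$-faces]
A face $F$ of $K$ is a \emph{$\sigma$-face} if $\sum_n a_nx_n\in F$ whenever
$x_n\in F\cap B$, $a_n\ge0$ and $\sum_n a_n<\infty$.
\end{definition}

\begin{lemma}[Positive functionals on $\sigma$-faces]\label{lem:series}
Let $F$ be a $\sigma$-face.
\begin{enumerate}
\item A functional $g$ that is non-negative on $F$ is bounded on $F\cap B$, and
$F\cap\ker g$ is a $\sigma$-face.
\item If $g_1,g_2,\dots$ are non-negative on $F$, there is a functional $g$,
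non-negative on $F$, with $F\cap\ker g=F\cap\bigcap_k\ker g_k$.
\end{enumerate}
In particular, all the faces of a run are $\sigma$-faces.
\end{lemma}

\begin{proof}
Point 1. Suppose $x_n\in F\cap B$ and $g(x_n)\ge4^n$, and let $y:=\sum_n2^{-n}x_n$.
Then $y-2^{-n}x_n\in F$, so $g(y)\ge2^n$ for all $n$, which is absurd. Hence $g\le M$
on $F\cap B$ for some $M$. If $x_n\in F\cap B\cap\ker g$ and the $a_n\ge0$ are
summable, then~\eqref{eq:series} gives, for every $N$,
\[
0\le g\Bigl(\sum_na_nx_n\Bigr)=g\Bigl(\sum_{n>N}a_nx_n\Bigr)\le M\sum_{n>N}a_n .
\]
So the sum lies in $\ker g$.

Point 2. Let $M_k\ge1$ bound $g_k$ on $F\cap B$. The series $\sum_k2^{-k}g_k/M_k$
converges pointwise on the span of $F\cap B$, which is $F-F$. Take for $g$ any
linear extension of its sum.

The last claim follows by induction from point 1, since $K$ is a $\sigma$-face
by~\eqref{eq:series} and intersections of $\sigma$-faces are $\sigma$-faces.
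\end{proof}

The next lemma supplies all the rows that shrink a face.

\begin{lemma}[Alternatives for a convex subset of a face]\label{lem:HB}
Let $F$ be a face of $K$, let $A\subseteq F$ be convex, and let $\varepsilon>0$. At
least one of the following holds.
\begin{enumerate}
\item There are $x\in A$ and $y\in F\cap B$ with $x\le\varepsilon y$.
\item Some functional is non-negative on $F$ and strictly positive on $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $A\neq\varnothing$ and that point 1 fails. The convex set
$W:=\varepsilon(F\cap B)-F$ is then disjoint from $A$. It is absorbing in the vector
space $F-F$, because $F=\cone(F\cap B)$. By the algebraic Hahn--Banach theorem, there
is a non-zero linear function $g$ on $F-F$ with $\sup_Wg\le\inf_Ag$. We have
$\sup_Wg>0$ since $W$ is absorbing, and $g\ge0$ on $F$ since $g$ is bounded above on
the cone $-F\subseteq W$. Extend $g$ linearly to $X$.
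\end{proof}

\section{Order types}

Our first theorem concerns an individual separating map. Separability is not needed
in this section.

\begin{theorem}[Well-ordered or universal]\label{thm:types}
For any pair and any separating lexicographic map, the set of active indices is
either well-ordered or universal.
\end{theorem}

For $S,S'\subseteq\N$, write $S\prec S'$ if $S\setminus S'$ is finite and
$S'\setminus S$ is infinite. We use Parovi\v{c}enko's theorem~\cite{Par} that every
Boolean algebra of cardinality at most $\aleph_1$ embeds in
$\mathcal P(\N)/\mathrm{fin}$. Applied to interval algebras, it shows that every
linear order of cardinality at most $\aleph_1$ is isomorphic to a $\prec$-chain. So is
$\R$, as one sees by identifying $\N$ with $\mathbb Q$ and taking Dedekind cuts.

\begin{proof}[Proof of Theorem~\ref{thm:types}]
Suppose the active indices of $f$ are not well-ordered. After scaling, there are
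$x_n\in B\setminus\ker f$ with $\nu(x_0)>\nu(x_1)>\cdots$. For $S\subseteq\N$ put
\[
a_n^S:=4^{-n}\,2^{|S\cap\{0,\dots,n-1\}|},\qquad y_S:=\sum_{n\ge0}a^S_nx_n\in K .
\]
Since $y_S$ dominates a positive multiple of each $x_n$, it lies outside $\ker f$,
and $\nu(y_S)\le\nu(x_{n+1})<\nu(x_n)$ for all $n$.

Let $S\prec S'$ and $i:=\nu(y_S)$. We claim that $\nu(y_{S'})<i$. We have
$a^S_n/a^{S'}_n\to0$, so for each $m$ only finitely many of the numbers
$a_n^{S'}-ma_n^S$ are negative. By~\eqref{eq:series}, there is a finite linear
combination $z_m$ of the $x_n$ such that
\[
y_{S'}-my_S+z_m\in K .
\]
All rows of index at most $i$ vanish at $z_m$. If $\nu(y_{S'})\ge i$, then the rows
before $i$ vanish at the displayed vector, and row $i$ is negative at it for large
$m$. This contradicts $f(K)\ge0$ and proves the claim.

The reverse of every $\prec$-chain thus embeds in the set of active indices. The
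orders in the definition of universality are closed under reversal, so this set is
universal.
\end{proof}

\begin{theorem}[Characterization of reducible pairs]\label{thm:reducible}
For any pair, the following are equivalent.
\begin{enumerate}
\item The pair is reducible.
\item Some exposing lexicographic map has a type that is not universal.
\item There is no scale of type $\omega^*$.
\item Every run that is not exposing can be extended by one row that strictly shrinks
its last face.
\end{enumerate}
\end{theorem}

Point 4 says that the reduction cannot stall, whatever choices have been made so
far. Point 2 holds as soon as some exposing map has fewer than $\cc$ rows, or is
indexed by a subset of $\R$. Point 3 is the condition that we check in examples.

\begin{proof}[Proof of Theorem~\ref{thm:reducible}]
$1\iff2$: An ordinal is not universal. Conversely, the active indices of a map as in
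point 2 are well-ordered by Theorem~\ref{thm:types}. Deleting the other rows leaves
an exposing run.

$1\implies3$: This is Lemma~\ref{lem:weak}.

$3\implies4$: Let $F\neq T$ be the last face of a run that cannot be so extended. Then
every functional that is non-negative on $F$ vanishes on $F$. Given
$x\in F\setminus T$, Lemma~\ref{lem:HB} with $A=\{x\}$ yields $y_n\in F\cap B$ with
$x\le4^{-n}y_n$. The point $y:=\sum_n2^{-n}y_n$ lies in the $\sigma$-face $F$, and
$2^nx\le y$ for all $n$. So $x\ll y$ and $y\in F\setminus T$. Iterating produces a
scale of type $\omega^*$.

$4\implies1$: Extend the empty run by transfinite recursion for as long as it is not
exposing. Its faces decrease strictly, so the recursion stops.
\end{proof}

\begin{remark}\label{rem:closed}
Closedness is essential. For any linear order $I$, let $C\subseteq\ell^2(I)$ consist of
the finitely supported, lexicographically non-negative vectors, and let $D=\{0\}$.
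The coordinates form an exposing map of type $I$. The unit vectors form a scale of
type $I$, so by the proof of Lemma~\ref{lem:weak} every exposing map has a type that
contains $I$.
\end{remark}

\begin{remark}\label{rem:CH}
For separable $X$, the lower bound is exact under the continuum hypothesis. An
exposing map has at most $|X|\le\cc=\aleph_1$ active indices, and these embed in any
universal order. The types of the exposing maps of an irreducible pair are then
precisely the universal orders.
\end{remark}

\section{Minimum length}

The recursion in Theorem~\ref{thm:reducible} bounds the cardinality of a run by that
of $X$, and gives no further control of its length as an ordinal. In separable spaces
we obtain the sharp bounds.

\begin{theorem}[Reaching the JSS in $\dim X$ steps]\label{thm:dim}
Let $X$ be separable and the pair reducible. Each $v\in X\setminus T$ lies outside the
kernel of some run of countable length. Consequently, some run of length at most
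$\cc$ has kernel $T$.
\end{theorem}

An infinite-dimensional separable Banach space has Hamel dimension $\cc$, so this is
the bound of \cite[Theorem~6.8]{Scott}. Under a mild hypothesis on the faces, the
length can be computed exactly.

\begin{theorem}[Characterization of the length]\label{thm:minimax}
Let $X$ be separable, let the pair be reducible, and let both generated faces be
$F_\sigma$ sets. Then $\lambda:=\lambda(C,D)$ is countable, and the following hold.
\begin{enumerate}
\item There is a scale of type $\Lambda$ if and only if $\Lambda$ embeds in $\lambda$.
\item There is an exposing lexicographic map of type $I$ if and only if $\lambda$
embeds in $I$.
\item Some run of length at most $\lambda+\omega$ has kernel $T$.
\end{enumerate}
\end{theorem}

Point 1 is a minimax theorem: the shortest exposing run is as long as the longest
scale. Point 2 shows that no other arrangement of the rows does better than the
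shortest run.

\begin{remark}\label{rem:Fsigma}
The generated faces are $F_\sigma$ if $D$ is a closed face of $C$, since both then
equal $D$. They are also $F_\sigma$ if $X$ is reflexive or $D$ is weakly compact.
Indeed, $B$ is then the difference of a weakly closed set and a weakly compact set.
It is therefore closed, and $T=\bigcup_mm(B\cap-B)$.
\end{remark}

\subsection{Scales from surviving points}

We prove both theorems by showing that if a convex set survives all short runs,
then there is a long scale. We first reduce the construction of a scale to countably
many inequalities.

\begin{lemma}[Summing to a scale]\label{lem:sum}
Let $\Lambda$ be a countable linear order. Let $s_0\in K$ and $s_1,s_2,\ldots\in B$ have
labels $\ell(j)\in\Lambda$. Suppose that
\begin{enumerate}
\item for each $\xi\in\Lambda$ there is $j$ with $\ell(j)\ge\xi$ and $s_j\notin T$;
\item for all $i,n\in\N$ and $\xi<\ell(i)$ there is $j$ with $\ell(j)\ge\xi$ and
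$ns_i\le4^{-j}s_j$.
\end{enumerate}
Then there is a scale of type $\Lambda$.
\end{lemma}

\begin{proof}
Choose a strictly decreasing map $\xi\mapsto r_\xi$ from $\Lambda$ to $[1/4,1/2]$, and
put
\[
x_\xi:=\sum_{j\,:\,\ell(j)\ge\xi}r_\xi^{\,j}\,s_j\in K .
\]
We have $4^{-j}s_j\le x_\xi$ whenever $\ell(j)\ge\xi$. Hence $x_\xi\notin T$ by the first
hypothesis, and $s_i\ll x_\xi$ whenever $\ell(i)>\xi$ by the second.

Let $\xi<\eta$ and $n\in\N$. Choose $N$ with $nr_\eta^j\le r_\xi^j/2$ for $j\ge N$.
By~\eqref{eq:series}, the terms of $nx_\eta$ with $j\ge N$ have sum at most $x_\xi/2$.
Each of the finitely many remaining terms is $\ll x_\xi$, so their sum is also at most
$x_\xi/2$. Thus $nx_\eta\le x_\xi$.
\end{proof}

A \emph{flag} over a linear order $\Lambda$ is a family $F=(F_\xi)_{\xi\in\Lambda}$ of
faces of $K$ with $F_\eta\subseteq F_\xi$ for $\xi<\eta$. A flag $G$ \emph{refines} $F$ if
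$G_\xi\subseteq F_\xi$ for all $\xi$.

\begin{definition}[Saturated collections]
A non-empty collection $\mathcal R$ of flags over $\Lambda$ is \emph{saturated} if
\begin{enumerate}
\item[(R1)] any countably many members of $\mathcal R$ have a common refinement in
$\mathcal R$;
\item[(R2)] whenever $F\in\mathcal R$, $\xi<\eta$, and a functional $g$ is non-negative
on $F_\xi$, some $G\in\mathcal R$ refines $F$ and satisfies $G_\eta\subseteq\ker g$.
\end{enumerate}
\end{definition}

\begin{lemma}[Runs form saturated collections]\label{lem:saturated}
The following collections are saturated.
\begin{enumerate}
\item For an ordinal $\alpha$, the flags $(F_\xi)_{\xi\le\alpha}$ of the runs of length
$\alpha$.
\item The constant flags over $\omega^*$ whose value is the last face of a run of
countable length.
\end{enumerate}
\end{lemma}

\begin{proof}
Both collections contain the flag of a run with zero rows.

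Point 1. Given flags $F^1,F^2,\dots$ of runs, let $G_\xi:=\bigcap_kF^k_\xi$. Row $\xi$ of
each run is non-negative on the $\sigma$-face $G_\xi$. Lemma~\ref{lem:series} merges
these rows into one functional $g_\xi$, non-negative on $G_\xi$, with
$G_\xi\cap\ker g_\xi=G_{\xi+1}$. At limit ordinals we have
$G_\xi=\bigcap_{\eta<\xi}G_\eta$. So $(g_\xi)_{\xi<\alpha}$ is a run with flag $G$, which
shows (R1). For (R2), replace the row $f_\xi$ by $f_\xi+g$. The faces $F_\zeta$ with
$\zeta\le\xi$ are unchanged and the later ones become $F_\zeta\cap\ker g$, so the new
family is again a run.

Point 2. For (R1), concatenate the runs. For (R2), append the row $g$.
\end{proof}

The next lemma is the main step.

\begin{lemma}[Alternatives for a saturated collection]\label{lem:fusion}
Let $X$ be separable. Let $\Lambda$ be a countable linear order with a last element
$\top$, and let $\mathcal R$ be a saturated collection of flags over $\Lambda$. Let
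$Q\subseteq K\setminus T$ have the form $Q=\pi(P)$, where $P$ is a convex $G_\delta$
subset of a separable Banach space $Z$ and $\pi:Z\to X$ is continuous and linear. At
least one of the following holds.
\begin{enumerate}
\item $Q\cap F_\top=\varnothing$ for some $F\in\mathcal R$.
\item There is a scale of type $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that point 1 fails. Then $Q\neq\varnothing$, which settles the case
$\Lambda=\{\top\}$, so we fix some $\xi_*<\top$. Write $P=\bigcap_{j\ge0}U_j$ with each
$U_j$ open. We construct a sequence as in Lemma~\ref{lem:sum}.

\emph{Labels.} Put $\ell(0):=\top$, and list $\N\times\Lambda$ so that each element
occurs infinitely often. For $j\ge1$, let $(i,\xi)$ be the $j$th entry of the list. Set
$(i(j),\ell(j)):=(i,\xi)$ if $i<j$ and $\xi<\ell(i)$, and $(i(j),\ell(j)):=(0,\xi_*)$
otherwise. Then $i(j)<j$ and $\ell(j)<\ell(i(j))$ for all $j\ge1$. Each $(i,\xi)$ with
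$\xi<\ell(i)$ equals $(i(j),\ell(j))$ for infinitely many $j$.

\emph{Large sets.} Give $Z_j:=Z\times(X^2\times X^2)^j$ the maximum norm. For
$a=(p,h_1,k_1,\dots,h_j,k_j)\in Z_j$, put $s_0(a):=\pi p$ and $s_i(a):=\delta h_i$ for
$1\le i\le j$. We say that $a$ \emph{fits} a flag $F$ if $s_i(a)\in F_{\ell(i)}$ for all
$i\le j$. A subset of $Z_j$ is \emph{large} if, for every $F\in\mathcal R$, it contains a
point that fits $F$. Large sets are non-empty, and $P\subseteq Z_0$ is large by
assumption. A point that fits a refinement of $F$ also fits $F$. So by (R1),
\begin{equation}\label{eq:union}
\text{if a countable union of sets is large, then one of the sets is large.}
\end{equation}

We construct large convex sets $A_j\subseteq Z_j$, whose first coordinates lie in $P$,
and integers $m_j$, with the following properties.
\begin{enumerate}
\item[(a)] $A_j$ has diameter at most $2^{-j}$, and $p\in U_j$ for every point of its
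closure.
\item[(b)] For $j\ge1$, every point of $A_j$ has the form $(a,h,k)$ with
\[
a\in A_{j-1},\qquad h\in H,\qquad k\in m_jH,\qquad 8^{-j}\delta h-s_{i(j)}(a)=\delta k .
\]
\end{enumerate}

\emph{Shrinking.} Let $A\subseteq Z_j$ be large and convex, with first coordinates in
$P$. Since $Z_j$ is separable, $A$ is covered by countably many open balls that
satisfy (a). By~\eqref{eq:union}, the intersection of $A$ with one of them is large,
and it is convex. Applied to $P$, this gives $A_0$. For $j\ge1$, it leaves us to find
a large convex set that satisfies (b).

\emph{Adding a witness.} Let $i:=i(j)$, $\xi:=\ell(j)$ and $\eta:=\ell(i)$, so that
$\xi<\eta$. Let $A^{(m)}$ be the convex set of all $(a,h,k)$ that satisfy (b) with
$m_j=m$. By~\eqref{eq:union}, it suffices to show that $\bigcup_mA^{(m)}$ is large.

Fix $F\in\mathcal R$, and let $E$ be the set of points of $A_{j-1}$ that fit $F$. Then
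$s_i(E)$ is a convex subset of $F_\eta\subseteq F_\xi$. Suppose that some functional $g$
is non-negative on $F_\xi$ and strictly positive on $s_i(E)$, and take $G$ as in (R2).
Since $A_{j-1}$ is large, some $a\in A_{j-1}$ fits $G$. Then $a\in E$ and
$s_i(a)\in G_\eta\subseteq\ker g$, a contradiction. Lemma~\ref{lem:HB} therefore gives
$a\in E$ and $y\in F_\xi\cap B$ with $s_i(a)\le8^{-j}y$. Write $y=\delta h$ with $h\in H$,
and $8^{-j}y-s_i(a)=\delta k$ with $k\in mH$ for some $m$. The point
$(a,h,k)\in A^{(m)}$ fits $F$, as required.

\emph{The limit.} Choose $a^j\in A_j$. For $j'\ge j$, the truncation of $a^{j'}$ to $Z_j$
lies in $A_j$ by (b). By (a), each coordinate of $a^{j'}$ therefore converges as
$j'\to\infty$, and the limit $(p,h_1,k_1,h_2,k_2,\dots)$ has its truncation to $Z_j$ in
the closure of $A_j$. Hence $p\in\bigcap_jU_j=P$. Since $H$ is closed, $h_j\in H$ and
$k_j\in m_jH$, and the equations in (b) pass to the limit. The points $s_0:=\pi p\in Q$
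and $s_j:=\delta h_j\in B$ thus satisfy
\[
2^js_{i(j)}\le4^{-j}s_j\qquad(j\ge1).
\]
By the choice of labels, this gives the second hypothesis of Lemma~\ref{lem:sum}. The
first holds with $j=0$.
\end{proof}

The limit point in this proof need not fit any flag. Only the inequalities between
its coordinates are carried to the limit, which is why no regularity of the faces is
required.

\subsection{Proofs of the upper bounds}

If the pair is reducible, there is no scale of type $\omega^*$. Lemma~\ref{lem:fusion},
applied to the second collection of Lemma~\ref{lem:saturated}, then shows that
\begin{equation}\label{eq:kill}
\text{each set $Q$ as in Lemma~\ref{lem:fusion} misses the last face of some run of
countable length.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Let $v\notin T$. Replacing $v$ by $-v$ if necessary, we assume $-v\notin K$. Put
\[
Q_m:=\{y\in mB\mid y-v\in mB\}.
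\]
This set misses $T$, since $y\in T$ and $y-v\in K$ would give $-v\in K$. It is the image
of the closed convex set $\{(h,k)\in mH\times mH\mid\delta h-\delta k=v\}$ under
$(h,k)\mapsto\delta h$. Apply~\eqref{eq:kill} to each $Q_m$ and concatenate the runs.
We get a run of countable length whose last face $F$ misses every $Q_m$. If $v=y-y'$
with $y,y'\in F$, then $y\in Q_m$ for large $m$, so $v\notin F-F$. Append a row that
vanishes on $F-F$ but not at $v$. This proves the first claim.

Now enumerate $X\setminus T$ in order type at most $\cc$ and concatenate the
corresponding runs. The result has kernel $T$. Each of its rows has fewer than $\cc$
predecessors, so its length is at most $\cc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let
\[
P:=\{h\in H\mid\delta h\notin T\}=H\setminus\bigl((C\cap T)\times(D\cap T)\bigr).
\]
The first description shows that $P$ is convex, and the second that it is $G_\delta$.
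So $Q:=\delta(P)=B\setminus T$ is as in Lemma~\ref{lem:fusion}. A face misses $Q$ if and
only if it equals $T$. Hence $\lambda$ is countable by~\eqref{eq:kill}.

We claim that there is a scale of type $\lambda$. This is trivial for $\lambda=0$. If
$\beta<\lambda$, no run of length $\beta$ is exposing. Lemma~\ref{lem:fusion}, applied to
the flags of these runs, gives a scale of type $\beta+1$. This proves the claim when
$\lambda$ is a successor. When $\lambda$ is a limit, take one such scale for each
$\beta<\lambda$ and rescale its terms into $B$. Enumerate the terms of all these scales
as $s_0,s_1,\dots$, and label each by its position in its own scale. The labels are
cofinal in $\lambda$. If $\xi<\ell(i)$, the term $s_j$ in position $\xi$ of the same
scale satisfies $s_i\ll s_j$. So Lemma~\ref{lem:sum} gives a scale of type $\lambda$.

We now have both a scale and an exposing map of type $\lambda$. Passing to subfamilies
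of the scale, and inserting zero rows in the map, gives the ``if'' parts of points 1
and 2. Lemma~\ref{lem:weak} gives the ``only if'' parts.

For point 3, the space $X/T$ has dimension at most $\cc$, so it embeds linearly in
$\R^\N$. There are thus countably many functionals with common kernel $T$. Append
them to an exposing run of length $\lambda$.
\end{proof}

\section{Applications}

\subsection{Exposed faces and strict separation}

A face of $C$ is \emph{algebraically exposed} if it is the zero set in $C$ of an affine
function, continuous or not, that is non-negative on $C$.

\begin{corollary}[Characterization of algebraically exposed faces]\label{cor:exposed}
Let $X$ be separable, and let $D$ be a non-empty closed face of a closed convex set
$C\subseteq X$. The following are equivalent.
\begin{enumerate}
\item $D$ is algebraically exposed.
\item $D$ is an intersection of algebraically exposed faces.
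\item There are no $x,y\in K\setminus T$ with $x\ll y$.
\end{enumerate}
\end{corollary}

\begin{proof}
$1\implies2$ is trivial.

$2\implies3$: Any $x\in K\setminus T$ is a positive multiple of some $c-d$ with
$c\in C\setminus D$ and $d\in D$. Some functional $g$ is non-negative on $C$, zero on $D$,
and positive at $c$. Then $g\ge0$ on $K$ and $g(x)>0$, which excludes $x\ll y$.

$3\implies1$: The pair is reducible by Theorem~\ref{thm:reducible}, and its length is at
most $1$ by Theorem~\ref{thm:minimax}.
\end{proof}

Separability cannot be dropped here. For uncountable $\Gamma$, the origin of the
positive cone of $\ell^2(\Gamma)$ satisfies point 2. A functional that is non-negative
on this cone is continuous by Lemma~\ref{lem:series}, so it vanishes on some unit
vector, and point 1 fails.

Homogenization transfers the results to disjoint bounded sets.

\begin{corollary}[Strict lexicographic separation]
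Let $C,D$ be disjoint, non-empty, bounded, closed convex sets in a separable Banach
space $X$. Consider the linear orders $I$ for which some affine map $f:X\to\R^I$
satisfies $f(D)<0<f(C)$. Either all of them are universal, or they are exactly the
orders containing a fixed countable ordinal.
\end{corollary}

\begin{proof}
The sets $[0,1]\cdot(C\times\{1\})$ and $[0,1]\cdot(D\times\{1\})$ are closed and convex in
$X\times\R$. They meet only at the origin, which is extreme in both, so both generated
faces are $\{0\}$. Their exposing maps are the linear extensions of the maps
$(x,1)\mapsto f(x)$ with $f$ as in the statement. Apply Theorems~\ref{thm:reducible}
and~\ref{thm:minimax}.
\end{proof}

\subsection{Extreme points of compact sets}

For a closed face in a separable space, our theorems leave two possibilities: a
countable length, or irreducibility. All of these occur. In the examples we do not
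always translate $C\cap D$ to the origin, since this does not affect $K$ or $\lin K$.

\begin{proposition}[Every case occurs]\label{prop:compact}
Let $X$ be infinite-dimensional.
\begin{enumerate}
\item For each countable ordinal $\alpha$, there is a compact convex set $C\subseteq X$
with an extreme point $z$ such that $\lambda(C,\{z\})=\alpha$.
\item There is a compact convex set $C\subseteq X$ with an extreme point $z$ such that
every lexicographic map exposing $\{z\}$ has universal type.
\end{enumerate}
\end{proposition}

\begin{proof}
We use Mazur's theorem that $X$ contains a normalized basic sequence.

Point 1. Index distinct terms of such a sequence as $(e_\xi)_{\xi<\alpha}$, and extend the
coefficient functionals $e^*_\xi$ continuously to $X$. For $\xi<\eta<\alpha$, let
\[
C_{\xi\xi}:=\{ue_\xi\mid0\le u\le1\},\qquad
C_{\xi\eta}:=\{ue_\xi-te_\eta\mid t^2\le u\le1\},
\]
the first set being defined for every $\xi<\alpha$. Choose summable weights
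$w_{\xi\eta}>0$, and let $C$ consist of all sums
$\sum_{\xi\le\eta}w_{\xi\eta}c_{\xi\eta}$ with $c_{\xi\eta}\in C_{\xi\eta}$. This is a continuous
affine image of a product of compact convex sets. Suppose the terms of such a sum are
not all zero, and let $\xi$ be least with some $c_{\xi\eta}\neq0$. Then $e^*_\zeta$
vanishes at the sum for $\zeta<\xi$, and $e^*_\xi$ is positive at it. Hence $z:=0$ is
extreme and $(e^*_\xi)_{\xi<\alpha}$ is an exposing run. Taking $t=1/n$ and $u=t^2$ shows
that $e_\xi-ne_\eta\in K$, so $(e_\xi)$ is a scale of type $\alpha$. By
Lemma~\ref{lem:weak}, the length is $\alpha$.

Point 2. On the cube of sequences $x=(x_n)_{n\ge1}$ in $[0,1]$, consider the continuous,
strictly concave function
\[
u(x):=\sum_{n\ge1}2^{-n}\sqrt{x_n},\qquad\text{and let}\qquad
C:=\{(x,t)\mid0\le t\le u(x)\}.
\]
With a normalized basic sequence $(e_n)_{n\ge0}$, the injective linear map
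$(x,t)\mapsto te_0+\sum_n2^{-n}x_ne_n$ on $\ell^\infty\times\R$ identifies $C$ with a compact
convex subset of $X$. Let $\bar x_n:=16^{-n}$ and $z:=(\bar x,u(\bar x))$. By strict
concavity $z$ is extreme, so $T=\{0\}$.

Suppose that $v\in\ell^\infty$ has finitely many negative entries and
$\sum_n2^nv_n=+\infty$. Then $\bar x+\varepsilon v$ lies in the cube for small
$\varepsilon>0$, and Fatou's lemma gives
\[
\liminf_{\varepsilon\downarrow0}\frac{u(\bar x+\varepsilon v)-u(\bar x)}{\varepsilon}
\ge\sum_n2^{n-1}v_n=+\infty .
\]
Thus $z+\varepsilon(v,0)\in C$ for small $\varepsilon$, that is, $(v,0)\in K$. Let
$v^r:=(r^n)_{n\ge1}$. For $1/2<r<r'<1$ and $m\in\N$, this applies to $v^r$ and to
$v^{r'}-mv^r$, so $(v^r,0)\ll(v^{r'},0)$. An increasing sequence of values of $r$ gives
a scale of type $\omega^*$, and Theorem~\ref{thm:reducible} concludes the proof.
\end{proof}

\subsection{Pairs that need continuum many steps}

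Finally, we show that the bound of Theorem~\ref{thm:dim} is attained, and identify the
spaces in which this happens.

\begin{theorem}[Characterization of reflexivity]\label{thm:reflexive}
For a separable Banach space $X$, the following are equivalent.
\begin{enumerate}
\item $X$ is reflexive.
\item Every reducible pair in $X$ has countable length.
\item Every reducible pair in $X$ has an exposing lexicographic map with fewer than
$\cc$ rows.
\end{enumerate}
If $X$ is not reflexive, there is a reducible pair of bounded sets $D\subseteq C$ with
$\lambda(C,D)=\cc$ that has no scale of type $2$ and whose generated faces are
$F_{\sigma\delta}$.
\end{theorem}

The last sentence shows that $F_\sigma$ cannot be replaced by $F_{\sigma\delta}$ in
Theorem~\ref{thm:minimax}: the longest scale has one term, while the shortest exposing
run has continuum many rows. We use the theorem of Pe\l czy\'nski and
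Singer~\cite{Pel,Singer} that a non-reflexive Banach space contains a bounded basic
sequence $(e_n)_{n\ge1}$ with $\chi(e_n)=1$ for all $n$, for some continuous functional
$\chi$.

\begin{proof}[Proof of Theorem~\ref{thm:reflexive}]
$1\implies2$ is Theorem~\ref{thm:minimax} with Remark~\ref{rem:Fsigma}, and
$2\implies3$ is trivial. Let $X$ be non-reflexive. We construct a pair that violates
point 3 and has the properties in the last sentence.

\emph{The sets.} Define an injective linear map $J:\ell^\infty\times\ell^1\to X$ by
\[
J(x,\mu):=\sum_{n\ge1}2^{-n}x_ne_{2n-1}+\sum_{n\ge1}\mu_ne_{2n}.
\]
Let $\Delta:=\{\mu\in\ell^1\mid\mu\ge0,\ \sum_n\mu_n=1\}$, and put
\begin{align*}
C&:=\{J(x,\mu)\mid\mu\in\Delta,\ 0\le x_n\le1\text{ for all }n\},\\
D&:=\{J(x,\mu)\in C\mid x_n+\mu_1+\dots+\mu_n\le1\text{ for all }n\}.
\end{align*}
A limit of points $J(0,\mu)$ with $\mu\in\Delta$ has an expansion $\sum_na_ne_{2n}$ with
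$a_n\ge0$, and applying $\chi$ gives $\sum_na_n=1$. So these points form a closed set,
and $C$ is its sum with a compact set. Hence $C$ is closed. So is $D$, by continuity
of the coefficient functionals. Both sets are bounded and convex.

\emph{The cone.} We claim that
\begin{equation}\label{eq:cone}
K=\Bigl\{J(x,\mu)\Bigm|\liminf_nx_n\ge0,\ \sum_n\mu_n=0\Bigr\}.
\end{equation}
The inclusion $\subseteq$ holds because $x\in c_0$ for every point of $D$. For the reverse
inclusion, note that $J(0,\mu)\in D$ for all $\mu\in\Delta$. Hence $K$ contains $J(0,\mu)$
whenever $\sum_n\mu_n=0$, and $J(x,0)$ whenever $x\ge0$. Next let $x\in c_0$ with
$0\le x_n\le1$. Put $t_0:=1$, $t_n:=\sup_{k\ge n}x_k$ and $\mu_n:=t_{n-1}-t_n$. Then
$J(x,\mu)\in D$, so $J(-x,0)=J(0,\mu)-J(x,\mu)\in K$. These three kinds of vectors
generate the right-hand side of~\eqref{eq:cone}, which proves the claim.

It follows that $T=\{J(x,\mu)\mid x\in c_0,\ \sum_n\mu_n=0\}$. The generated faces are $D$
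and $\{J(x,\mu)\in C\mid x\in c_0\}$, and both are $F_{\sigma\delta}$. If
$J(x,\mu)\ll J(y,\mu')$, then $\limsup_nx_n\le\|y\|_\infty/m$ for all $m$, so
$J(x,\mu)\in T$. There is therefore no scale of type $2$. By
Theorems~\ref{thm:reducible} and~\ref{thm:dim}, the pair is reducible and
$\lambda(C,D)\le\cc$.

\emph{The lower bound.} Suppose some exposing map has fewer than $\cc$ rows. Its active
indices are well-ordered by Theorem~\ref{thm:types}, so we may assume that it is a run
$(f_\xi)$, with faces $F_\xi$. Take a family $\mathcal A$ of $\cc$ infinite sets of positive
integers with pairwise finite intersections. For example, identify the positive
integers with the nodes of the binary tree and take its branches. For $A\in\mathcal A$,
the vector $v_A:=J(1_A,0)$ lies in $K\setminus T$. There are fewer than $\cc$ rows, so
uncountably many of these vectors have the same index $\nu(v_A)=\xi$. Among them we
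find $\varepsilon>0$ and distinct $A_1,A_2,\dots$ such that
\[
v_{A_k}\in F_\xi,\qquad f_\xi(v_{A_k})\ge\varepsilon\qquad(k\ge1).
\]
The vector $w_N:=J(1_{A_1\cup\dots\cup A_N},0)$ differs from $v_{A_1}+\dots+v_{A_N}$ by an
element of $T$. Hence $w_N\in F_\xi$ and $f_\xi(w_N)\ge N\varepsilon$. All the $w_N$ belong
to $C-D$, which lies in a fixed multiple of $B$ because $C$ and $D$ are bounded. So
$f_\xi$ is unbounded on $F_\xi\cap B$, contradicting Lemma~\ref{lem:series}. Thus point 3
fails and $\lambda(C,D)=\cc$.
\end{proof}

\section{Conclusion}

The behaviour of bilateral facial reduction on closed convex sets in a Banach space
can be read from the infinitesimals of the finest separating preorder. An ascending
sequence of infinitesimals is the only reason for the reduction to stall. Convex
series then generate so many further infinitesimals that every exposing lexicographic
map has universal type.

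\paragraph{Summary and outlook}
For reducible pairs in a separable space, the finite-dimensional bound $\dim X$
of~\cite{Scott} remains valid, and in infinite dimensions it is attained exactly when
$X$ is not reflexive. When the generated faces are $F_\sigma$, the length is the
countable ordinal given by the longest scale, and every countable ordinal occurs. For
any pair with such faces in a separable space, reducible or not, the least number of
rows of an exposing map is therefore countable or equal to $\cc$, whatever the value
of the continuum.

We leave two questions open. We do not know whether a reducible pair in a separable
space can have an uncountable length other than $\cc$. We also do not know which
universal orders serve for a given irreducible pair when the continuum hypothesis of
Remark~\ref{rem:CH} fails.

\begin{thebibliography}{99}

\bibitem{Bonsall} F.~F. Bonsall, Sublinear functionals and ideals in partially ordered
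vector spaces, \emph{Proc. London Math. Soc.} (3) 4 (1954), 402--418.

\bibitem{BW} J.~M. Borwein and H.~Wolkowicz, Facial reduction for a cone-convex
programming problem, \emph{J. Austral. Math. Soc. Ser. A} 30 (1981), 369--380.

\bibitem{DMR} R.~D\'iaz Mill\'an and V.~Roshchina, The intrinsic core and minimal faces
of convex sets in general vector spaces, \emph{Set-Valued Var. Anal.} 31 (2023),
Article 14.

\bibitem{Gorokhovik} V.~V. Gorokhovik, Characterizations of faces of convex sets in
infinite-dimensional vector spaces, arXiv:2506.08742.

\bibitem{HS} P.~R. Halmos and L.~J. Savage, Application of the Radon--Nikodym theorem to
the theory of sufficient statistics, \emph{Ann. Math. Statist.} 20 (1949), 225--241.

\bibitem{HW} M.~Hausner and J.~G. Wendel, Ordered vector spaces, \emph{Proc. Amer. Math.
Soc.} 3 (1952), 977--982.

\bibitem{Jameson} G.~J.~O. Jameson, Convex series, \emph{Proc. Cambridge Philos. Soc.} 72
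(1972), 37--47.

\bibitem{KL} A.~S. Kechris and A.~Louveau, \emph{Descriptive Set Theory and the Structure
of Sets of Uniqueness}, Cambridge University Press, 1987.

\bibitem{Kelley} J.~L. Kelley, Measures on Boolean algebras, \emph{Pacific J. Math.} 9
(1959), 1165--1177.

\bibitem{Klee} V.~L. Klee, The structure of semispaces, \emph{Math. Scand.} 4 (1956),
54--64.

\bibitem{ML} J.-E. Mart\'inez-Legaz, Lexicographical characterization of the faces of
convex sets, \emph{Acta Math. Vietnam.} 22 (1997), 207--211.

\bibitem{MasColell} A.~Mas-Colell, The price equilibrium existence problem in topological
vector lattices, \emph{Econometrica} 54 (1986), 1039--1053.

\bibitem{Par} I.~I. Parovi\v{c}enko, On a universal bicompactum of weight $\aleph$,
\emph{Dokl. Akad. Nauk SSSR} 150 (1963), 36--39.

\bibitem{Pel} A.~Pe\l czy\'nski, A note on the paper of I.~Singer ``Basic sequences and
reflexivity of Banach spaces'', \emph{Studia Math.} 21 (1962), 371--374.

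\bibitem{Scott} M.~S. Scott, Convexity from order: a theory of faces and generalized
separation, arXiv:2609.05775.

\bibitem{Singer} I.~Singer, Basic sequences and reflexivity of Banach spaces,
\emph{Studia Math.} 21 (1962), 351--369.

\bibitem{Whitley} R.~Whitley, Projecting $m$ onto $c_0$, \emph{Amer. Math. Monthly} 73
(1966), 285--286.

\end{thebibliography}
\end{document}
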